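\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{C}_{\mathrm{FDF}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Optimal Coding Functions Need Not Exist on Finite-Field Multi-Way Relay Channels with Receive-Only Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-field multi-way relay channel with independent messages, arbitrary message sharing, and arbitrary demands. Some users may be receive-only, the encoders use no feedback, and the downlink is noiseless. We ask by what factor, in the worst case over such networks, functional-decode-forward falls short of capacity when the encoders and the function decoded by the relay may be nonlinear. For the binary uplink with crossover probability $\alpha\neq 1/2$, the factor is exactly $(1-2\alpha)^2/(1-H_2(\alpha))$. Over a field of order $F$ it is at most $4\ln F$, and for prime $F$ its supremum over the noise distributions is at least $\ln F$. On any finite-field uplink of positive capacity, the factor equals one if and only if the noise is uniform on a coset of an additive subgroup. Removing the noise at the relay can thus be suboptimal even when the uplink is perfectly linear.
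\end{abstract}

\section{Introduction}

This paper concerns users that communicate through one relay, which hears the finite-field sum of their inputs plus noise $N_0$. The messages are independent, and each may be known to several users.

The natural scheme for this channel is functional-decode-forward (FDF): the relay decodes a function of the messages, thereby removing the noise, and broadcasts it. Ong, Johnson, and Kellett proved that FDF attains capacity when every user wants every message, first for private messages~\cite{ojk11} and then for pairwise shared messages~\cite{ojk13}. In each case they designed an optimal function. Decoding sums is also optimal for multicast over networks of finite-field multiple-access channels~\cite{ng07}. In these results, an uplink over a field of order $F$ matters only through its capacity $C=\log F-H(N_0)$. A noisy point-to-point link matters only through its capacity whatever the demands~\cite{kem}. One might therefore expect a finite-field uplink always to admit an optimal function.

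We show that this is false once the sharing and the demands are arbitrary and some users only receive. With encoders that use no feedback and a noiseless downlink, a relay that forwards its noisy observation can beat every function, unless the noise is of a trivial kind. We find the largest possible gain exactly for the binary uplink, and we show that it can be arbitrarily large over large prime fields.

\subsection{A Challenge: To Rule Out Every Function That the Relay Could Decode}

FDF with lattice codes is known to be outperformed in some Gaussian settings~\cite{gygp}, where the codes do not match the channel perfectly. Uncoded transmission is also known to beat digital schemes for the lossy reconstruction of correlated sources~\cite{gastpar}. Neither effect is present here. Linear codes deliver sums at the full rate $C$, and independent messages are to be decoded reliably. Cut-set bounds do not help either, as they constrain a relay that forwards noise just as much as one that does not.

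We have to overcome three difficulties: (i) the function and the encoders may be nonlinear; (ii) we need a network in which the noisy sum is worth more than $C$ noiseless bits; and (iii) we need a sharp bound for all linear codes of all lengths on that network.

For (i), we replicate each sender many times, and apply the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{ggmt} twice, first to the codewords and then to the noise. The principle that many players force linearity appears, in communication complexity, in the work of Hosseini, Lovett, and Yaroslavtsev~\cite{hly}. Networks that enforce a prescribed rank function were used by Chan and Grant~\cite{cg}.

For (ii), we arrange the interference so that each receiver faces a reconstruction problem on a tree, and we apply the second-moment argument of Kesten and Stigum~\cite{ks,ekps}. For (iii), we show that on this network no linear code does essentially better than sampling the sum at random positions. This step uses random conditioning in the style of the pinning lemma~\cite{montanari}, and an extremal subspace as in the Harder--Narasimhan filtration~\cite{hn}. Our upper bound on the gain rests on a known comparison between noise and erasures~\cite{pw}.

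The networks we construct can also be read as partially connected interference channels. Their noiseless versions were studied by Jafar~\cite{jafar}. Over the binary field, we obtain the best constants relating the noisy and noiseless capacity regions.

\section{Main Results}

\subsection{Channel Model}

Let $\FF$ be a field of order $F$ and characteristic $p$. Subspaces, dimensions, and linear maps are over $\FF_p$. We write $\log$ for $\log_2$, $H_2$ for the binary entropy function, and $[t]=\{1,\dotsc,t\}$. The uplink is
\begin{equation}
Y_0=X_1+X_2+\dotsb+X_L+N_0 ,
\end{equation}
where the noise $N_0\in\FF$ is independent of the inputs and i.i.d.\ over time. Throughout, we assume
\[
C\triangleq\log F-H(N_0)>0 .
\]
The downlink delivers one symbol of $\FF$ per channel use, without error, to every user.

A \emph{network} specifies finitely many users and messages. The messages $W_j$ are independent and uniform, with $nR_j$ bits each. Every user knows some of them and wants some of the others. A user is either a \emph{sender} or \emph{receive-only}; in the latter case its uplink input is zero. Every message is known to some sender and wanted by some user.

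We call a network \emph{unicast} if each message has its own sender, which knows nothing else and wants nothing, and its own receive-only user, which wants nothing else.

\subsection{Results}

In a length-$n$ code, each sender maps the messages it knows to a word in $\FF^n$. There is no feedback. The relay broadcasts a function of its received word $Y\in\FF^n$, and each user decodes from this broadcast and the messages it knows. The capacity region $\cC$ is the closure of the set of rate tuples for which the error probability can be made to vanish as $n\to\infty$. Clearly, the relay loses nothing by forwarding $Y$.

An \emph{FDF code} is a code together with a function $T=f(W_1,W_2,\dotsc)$, such that the relay forms an estimate $\hat T$ from $Y$ and its broadcast depends only on $\hat T$. The event $\hat T\ne T$ also counts as an error. We place no restriction on $f$ or on the encoders. Let $\cF\subseteq\cC$ be the corresponding closed rate region.

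Our object of study is the \emph{forwarding gain} of the uplink,
\begin{equation}
\gamma\triangleq\inf\{c>0:\ \cC\subseteq c\,\cF\text{ for every network}\}.
\end{equation}
So $\gamma=1$ means that FDF attains capacity in every network.

We need two parameters of the noise. The first is
\[
\theta\triangleq\max_{\chi\neq1}|\EE\,\chi(N_0)|,
\]
where $\chi$ ranges over the nontrivial additive characters of $\FF$. The second is the strong data-processing constant $\eta\le1$. It is the least number such that $I(U;X+N_0)\le\eta\, I(U;X)$ for all pairs $(U,X)$ independent of $N_0$.

\begin{theorem}\label{thm:main}
The forwarding gain satisfies
\begin{equation}\label{eq:main}
\frac{\theta^2\log p}{C}\le\gamma\le\frac{\eta\log F}{C}.
\end{equation}
For $F=2$ and $\Pr\{N_0=1\}=\alpha\ne1/2$, the bounds coincide:
\begin{equation}\label{eq:binary}
\gamma=\frac{(1-2\alpha)^2}{1-H_2(\alpha)} .
\end{equation}
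\end{theorem}

The value \eqref{eq:binary} is about $1.22$ at $\alpha=0.11$, and it tends to $2\ln2\approx1.39$ as $\alpha\to1/2$. Over larger fields the gain can be much greater.

\begin{corollary}\label{cor:prime}
We always have $\gamma\le4\ln F$. If $F=p$ is prime, the supremum of $\gamma$ over the noise distributions is at least $\ln F$. If, moreover, $N_0$ is uniform on $\sigma p<p$ consecutive residues, then $C=\log(1/\sigma)$, whereas
\[
\Big(\frac{\sin\pi\sigma}{\pi\sigma}\Big)^2\log p\le\gamma C\le\log p .
\]
\end{corollary}

For example, if $p$ is large and $\sigma\approx1/16$, the uplink has a capacity of about four bits, yet $\gamma C\ge0.98\log p$.

For some noise distributions the lower bound in \eqref{eq:main} is below one. The next theorem covers these too.

\begin{theorem}\label{thm:strict}
Over any finite field, $\gamma=1$ if and only if $N_0$ is uniform on a coset of an additive subgroup of $\FF$.
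\end{theorem}

The lower bounds in both theorems use only unicast networks. This gives a result in which no relay appears.

\begin{corollary}\label{cor:ic}
Let $\cC_\alpha$ be the capacity region of a binary interference channel $Y_a=X_a+\sum_{j\in\cS_a}X_j+N_a$, $a\in[K]$, where $a\notin\cS_a$ and each $N_a$ is Bernoulli($\alpha$) with $\alpha\neq1/2$. Then
\[
(1-H_2(\alpha))\,\cC_0\subseteq\cC_\alpha\subseteq(1-2\alpha)^2\,\cC_0 .
\]
Neither constant can be improved for all $K$ and all $(\cS_a)$.
\end{corollary}

\begin{remark}
Our lower bounds use receive-only users, very large networks, and messages that are known to many users. They do not conflict with~\cite{ojk11,ojk13}, where every user wants every message. The upper bound in \eqref{eq:main} applies to all networks, including those in which every user transmits.
\end{remark}

Section~\ref{sec:linear} reduces arbitrary functions to linear ones, and Section~\ref{sec:tree} constructs a network on which linear functions do poorly. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and the corollaries. Theorem~\ref{thm:strict} is proved in the Appendix.

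\section{With Many Senders, Arbitrary Functions Reduce to Linear Ones}\label{sec:linear}

For a subspace $U$, let $X_U$ be uniform on $U$ and independent of everything else. For $U\subseteq\FF^m$, define
\[
\rho(U)\triangleq I(X_U;X_U+N)=H(X_U+N)-H(N),
\]
where $N$ is a word of $m$ noise symbols. For a family of subspaces, we write $U_\cS=\sum_{j\in\cS}U_j$.

\begin{proposition}\label{prop:linear}
Suppose that $\gamma'<\infty$ and that $\cC\subseteq\gamma'\cF$ for every unicast network. Let $U_1,\dotsc,U_t\subseteq\FF^m$ be subspaces, and let $\epsilon>0$. Then there are subspaces $V_1,\dotsc,V_t$ of a finite $\FF_p$-space and a number $\nu>0$ such that
\begin{equation}\label{eq:total}
\log|V_{[t]}|\le\nu(\gamma' mC+\epsilon)
\end{equation}
and, for all $\cS\subset[t]$ and $j\in[t]\setminus\cS$,
\begin{equation}\label{eq:incr}
\log\frac{|V_j+V_\cS|}{|V_\cS|}\ge\nu\big(\rho(U_j+U_\cS)-\rho(U_\cS)-\epsilon\big).
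\end{equation}
\end{proposition}

\subsection{Some Properties of Sums}

For independent random vectors $X$ and $X'$, let
\begin{align*}
\partial(X;X')&\triangleq H(X+X')-H(X)=I(X';X+X'),\\
\delta(X,X')&\triangleq\partial(X;X')+\partial(X';X).
\end{align*}
Then $|H(X)-H(X')|\le\delta(X,X')$. We use two standard facts (cf.~\cite{kv}).
\begin{itemize}
\item[(P1)] $\partial(X;X')$ does not increase if we add an independent vector to $X$, or apply one linear map to both arguments.
\item[(P2)] $\partial(X;X'+X'')\le\partial(X;X')+\partial(X;X'')$ for independent $X,X',X''$.
\end{itemize}
The first is data processing, and the second follows from the first. Both also hold for
$\partial(X;X'|T)\triangleq H(X+X'|T)-H(X|T)$
when the other vectors are independent of $(X,T)$.

Since $\delta(X,X')$ is twice the entropic Ruzsa distance between $X$ and $-X'$, the result we need from~\cite[Thm.~1.3]{ggmt} reads as follows.

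\begin{lemma}\label{lem:pfr}
There is a constant $c_p$, depending only on $p$, such that for independent $X,X'$ in a finite $\FF_p$-space, some subspace $V$ satisfies $\delta(X,X_V)\le c_p\,\delta(X,X')$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:linear}}

Call a pair $\kappa=(j,\cS)$ with $j\notin\cS$ a \emph{demand} of \emph{type} $j$. Fix a large integer $D$. We form a unicast network with $2^D$ messages for each demand; these messages inherit its type. The receiver of a message of demand $(j,\cS)$ knows all other messages, except those whose type is in $\cS$.

Let each sender of type $j$ use a random codebook whose blocks of $m$ symbols are independent and uniform on $U_j$. The relay forwards $Y$. Each receiver subtracts the codewords it knows and treats the remaining interference as noise. This shows that the rates
\[
R_\kappa=\big(\rho(U_j+U_\cS)-\rho(U_\cS)\big)/m
\]
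lie in $\cC$. Hence there is a sequence of FDF codes with $n\to\infty$, rates tending to $R_\kappa/\gamma'$, and vanishing error probability.

Below, implied constants depend only on $F$ and $t$. We write $a\lesssim b$ if $a\le b+\epsilon_Dn$ for all large $n$, where $\epsilon_D\to0$ as $D\to\infty$.

\subsection*{1) Sums of codewords are close to subspaces}

Place the $2^D$ messages of a demand $\kappa$ at the leaves of a complete binary tree. Attach to each node the sum of the codewords below it. The average entropy at a given height lies in $[0,n\log F]$, so it grows by at most $n(\log F)/D$ between some two consecutive heights. Thus some pair of siblings has $\delta\le2n(\log F)/D$. Let $S_\kappa$ be the sum attached to one of them. Lemma~\ref{lem:pfr} gives a subspace $V'_\kappa\subseteq\FF^n$ with $\delta(S_\kappa,X_{V'_\kappa})=O(n/D)$.

For a set $\cB$ of demands, put $S_\cB=\sum_{\kappa\in\cB}S_\kappa$. By (P1) and (P2), for every linear map $\pi$,
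\begin{equation}\label{eq:close}
\delta\big(\pi S_\cB,X_{\pi V'_\cB}\big)=O(n/D).
\end{equation}

Now fix all messages that occur in no $S_\kappa$, at values that do not increase the error probability, and subtract their codewords from $Y$. Then $Y=S+N$, where $S=\sum_\kappa S_\kappa$ and the noise word $N$ is independent of $(S,T)$. The function $T$ takes at most as many values as the messages do, so Fano's inequality gives
\begin{equation}\label{eq:fano}
H(T|S)\le H(T|Y)=o(n).
\end{equation}

\subsection*{2) The function is nearly determined by a short linear image of the sum}

Let $V=\sum_\kappa V'_\kappa$ and $\bar N=N\bmod V$. For each value $y$ of $\bar N$, let $N_y$ have the law of $N$ given $\bar N=y$, and set
\[
a(y)=\partial(S;N_y|T),\qquad b(y)=\log|V|-H(N_y).
\]
Both are nonnegative. As $H(\bar N)\le n\log F-\log|V|$,
\[
\EE\, b(\bar N)=\log|V|-H(N)+H(\bar N)\le nC .
\]
Next, $H(Y|\bar N)\le H(Y+X_V|\bar N)=H(S+X_V)$, and so
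\[
H(Y|T,\bar N)\le H(S+X_V)+H(T|Y)-H(T).
\]
Also $H(S|T)\ge H(S)-H(T)$. By \eqref{eq:close} and \eqref{eq:fano}, for large $n$,
\[
\EE\, a(\bar N)\le\partial(S;X_V)+H(T|Y)=O(n/D).
\]
Choose $y$ such that $b(y)+\sqrt D\,a(y)$ is at most its mean. Then
\begin{equation}\label{eq:y}
a(y)=O(n/\sqrt D),\qquad \log|V|-H(N_y)\lesssim nC .
\end{equation}

Let $G_i$ be the sum of $2^i$ independent copies of $N_y$. For some $i\le(\log D)/4$ we have $H(G_{i+1})-H(G_i)=O(n/\log D)$. Lemma~\ref{lem:pfr}, applied to two copies of $G_i$, gives a subspace $V_0$ with $\delta(G_i,X_{V_0})\lesssim0$. In particular, $H(N_y)\le H(G_i)\lesssim\log|V_0|$. By (P1) and (P2),
\begin{align}
\partial(S;X_{V_0}|T)&\le H(S+G_i+X_{V_0}|T)-H(S|T)\nonumber\\
&\le2^ia(y)+\partial(G_i;X_{V_0})\lesssim0 .\label{eq:inv}
\end{align}
Since $X_{V_0}$ is independent of $T$, we also have $\partial(S;X_{V_0})\le\partial(S;X_{V_0}|T)$.

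Let $\pi$ be the quotient map by $V_0$. Then $H(S+X_{V_0})=H(\pi S)+\log|V_0|$, and the same identity holds given $T$. From \eqref{eq:close}, \eqref{eq:y}, and \eqref{eq:inv},
\begin{equation}\label{eq:short}
H(\pi S)=H(S)+\partial(S;X_{V_0})-\log|V_0|\lesssim nC .
\end{equation}
The two identities also give
\[
I(T;S)-I(T;\pi S)=\partial(S;X_{V_0}|T)-\partial(S;X_{V_0}).
\]
With \eqref{eq:fano} and \eqref{eq:inv}, this yields
\begin{equation}\label{eq:det}
H(T|\pi S)\lesssim0 .
\end{equation}

\subsection*{3) The images of the subspaces meet the demands}

Let $\kappa=(j,\cS)$, and let $\cB$ be the set of demands whose type is in $\cS$. Take a message $W$ whose codeword $X$ occurs in $S_\kappa$, and let $W'$ be the messages known to its receiver. By Fano's inequality and \eqref{eq:det},
\begin{align*}
nR_\kappa/\gamma'&\lesssim I(W;T|W')\lesssim I(W;\pi S|W')\\
&=H(\pi X+\pi S_\cB)-H(\pi S_\cB)\\
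&\le H(\pi S_\kappa+\pi S_\cB)-H(\pi S_\cB).
\end{align*}
Let $V_j$ be the sum of the spaces $\pi V'_\kappa$ over the demands of type $j$. By \eqref{eq:close}, the last line is $\lesssim\log(|V_j+V_\cS|/|V_\cS|)$. By \eqref{eq:close} and \eqref{eq:short}, $\log|V_{[t]}|\lesssim nC$. Taking $\nu=n/(\gamma'm)$, with $D$ and then $n$ large, proves Proposition~\ref{prop:linear}. \hfill$\blacksquare$

\section{The Construction of a Network That Favors the Noisy Sum}\label{sec:tree}

By Proposition~\ref{prop:linear}, it suffices to describe a network through subspaces $U_j$ and the demands $(j,\cS)$ that interest us.

\subsection{Constructing the Subspaces and the Demands}

As $C>0$, we have $\theta>0$. Fix $0<\lambda<\theta^2$ and $\epsilon>0$. Choose positive integers $d$ and $r$ such that $\beta=d^{1/r}$ satisfies
\[
1/\theta^2<\beta<1/\lambda .
\]
Let $M$ be a positive integer, and let $h\ge3$ be odd. Consider the rooted tree of depth $h$ with $n_i=Md^{\lceil i/r\rceil}$ vertices at each depth $i\ge1$, in which vertices of equal depth have equally many children. Then
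\begin{equation}\label{eq:growth}
M\beta^i\le n_i\le Md\beta^i .
\end{equation}
Let $\cE$ be its edge set, and $w=|\cE|$. A \emph{star} is the set of all edges at a vertex that is neither the root nor a leaf.

Take integers $k>w^2$ and $m>k^2$. Let $\chi$ be a character that attains $\theta$, and choose $c\in\FF$ with $\chi(c)\neq1$. For every $k$-subset $A$ of $[m]$, with indicator word $1_A$, define
\[
U_A=\{b\,c\,1_A:\ b\in\FF_p\}\subseteq\FF^m .
\]
For every injection $\iota:\cE\to A$, we consider the demand $(A,\cS_\iota)$, where
\[
\cS_\iota=\{B\subseteq[m]:|B|=k,\ \iota^{-1}(B)\text{ is empty or a star}\}.
\]
In words, the receiver draws the tree on $w$ positions of its own signal. On these positions, it suffers interference only along stars.

\subsection{Each Receiver Can Decode from the Noisy Sum}

\begin{proposition}\label{prop:noisy}
If $M$ is large enough, independently of $h$, $k$, and $m$, then for all $(A,\iota)$,
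\[
\rho(U_A+U_{\cS_\iota})-\rho(U_{\cS_\iota})\ge\log p-\epsilon .
\]
\end{proposition}

\begin{IEEEproof}
The left side equals $I(b;Y)$, where $b$ is uniform on $\FF_p$ and $Y=bc1_A+X_{U_{\cS_\iota}}+N$. For a leaf $\ell$, let $e_1,\dotsc,e_h$ be the path to it from the root, and form
\[
Y(\ell)=\sum_{i=1}^h(-1)^{i-1}Y_{\iota(e_i)} .
\]
A star meets this path in two consecutive edges or not at all, so the interference cancels. As $h$ is odd, $Y(\ell)$ is $bc$ plus an alternating sum of $h$ noise symbols. The mean $\mu$ of $\chi$ at that alternating sum is the same for all leaves, and $|\mu|=\theta^h$.

Put $\xi_\ell=\chi(Y(\ell))/\mu$. Given $b$, we have $\EE\,\xi_\ell=\chi(c)^b$. If the paths to $\ell$ and $\ell'$ share exactly $i$ edges, then $\EE\,\xi_\ell\bar\xi_{\ell'}=\theta^{-2i}$. For $i\ge1$, this happens for at most a fraction $1/n_i$ of the ordered pairs of leaves. The average of the $\xi_\ell$ thus has variance at most
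\[
\sum_{i=1}^h\frac{\theta^{-2i}}{n_i}\le\frac1{M(\beta\theta^2-1)} .
\]
The numbers $\chi(c)^b$ are the $p$ distinct $p$-th roots of unity. The inequalities of Chebyshev and Fano finish the proof.
\end{IEEEproof}

\subsection{Linear Functions Do No Better Than Sampling}

We first extend the first-moment bound for percolation on a tree from open and closed edges to arbitrary subspaces.

\begin{lemma}\label{lem:perc}
Let $(\Gamma_e)_{e\in\cE}$ be i.i.d.\ random subspaces of a finite $\FF_p$-space, with mean dimension $\tau$. Let $\Phi_v$ be the whole space if $v$ is a leaf, and otherwise let
\[
\Phi_v=\sum_{u\text{ a child of }v}\Phi_u\cap\Gamma_{uv}.
\]
Then $\EE\dim\Phi_{\rm root}\le(1+n_h\lambda^h)\,\tau/\lambda$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma$ have the common law. Choose a subspace $\Omega$ that maximizes $\EE\dim(\Gamma\cap\Omega)-\lambda\dim\Omega$. Comparison with the zero space gives $\dim\Omega\le\tau/\lambda$. Write $\|\Phi\|=\dim(\Phi+\Omega)-\dim\Omega$, which is subadditive in $\Phi$. For a fixed $\Phi$,
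\begin{align*}
\|\Phi\cap\Gamma\|&\le\|(\Phi+\Omega)\cap\Gamma\|\\
&=\dim(\Gamma\cap(\Phi+\Omega))-\dim(\Gamma\cap\Omega).
\end{align*}
Comparing $\Omega$ with $\Phi+\Omega$ now gives $\EE\|\Phi\cap\Gamma\|\le\lambda\|\Phi\|$.

For a leaf $u$ we have $\EE\|\Phi_u\cap\Gamma_{uv}\|\le\tau$. Since $\Phi_u$ is independent of $\Gamma_{uv}$, each of the other $h-1$ levels contributes a factor $\lambda$. So $\EE\|\Phi_{\rm root}\|\le n_h\lambda^{h-1}\tau$. Adding $\dim\Omega$ proves the claim.
\end{IEEEproof}

\begin{proposition}\label{prop:bound}
Let $V_A$, for the $k$-subsets $A\subseteq[m]$, be any subspaces of an $\FF_p$-space of dimension $g$. Put $\Delta(A,\iota)=\dim(V_A+V_{\cS_\iota})-\dim V_{\cS_\iota}$. Then, for large $m$,
\begin{equation}\label{eq:bound}
\min_{A,\iota}\Delta(A,\iota)\le\frac gm\left[\frac{1+n_h\lambda^h}{\lambda(1-w^2/k)}+O\Big(\frac1{\sqrt m}\Big)\right].
\end{equation}
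The implied constant and the threshold on $m$ depend only on $w$, $k$, and $\lambda$.
\end{proposition}

\begin{IEEEproof}
The spaces $V_A$ need not have any coordinate structure. We recover such a structure locally, after discarding the messages that meet a random set of positions.

\emph{Step 1: A random demand.} For $J\subseteq[m]$, let
\[
Z_J=\sum_{B:\,B\cap J=\emptyset}V_B .
\]
Let $z(s)$ be the average of $\dim Z_J$ over $|J|=s$. It is nonincreasing and lies in $[0,g]$. So some integer $s_0\in[m-2\sqrt m,m-\sqrt m]$ satisfies $z(s_0)-z(s_0+w)=O(g/\sqrt m)$.

Choose, uniformly at each stage, an integer $s\in\{0,\dotsc,s_0-1\}$, a set $J$ of size $s$, a $k$-set $A$ disjoint from $J$, and an injection $\iota:\cE\to A$. Put $I=\iota(\cE)$. Given $J$ alone, $\iota$ is a uniform injection into $[m]\setminus J$. We call a nonnegative random variable \emph{negligible} if its mean is $O(g/m^{3/2})$.

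For $i\notin J$, define $Q_i=Z_J/Z_{J\cup\{i\}}$. If $i$ is uniform outside $J$, the mean of $\dim Q_i$ is
\begin{equation}\label{eq:q}
q\triangleq\big(z(0)-z(s_0)\big)/s_0\le g/s_0 .
\end{equation}
Telescoping in the same way,
\begin{align}
\EE\dim(Z_J/Z_{J\cup I})&=\frac1{s_0}\sum_{l=0}^{w-1}\big(z(l)-z(s_0+l)\big)\nonumber\\
&\le wq+O(g/m^{3/2}).\label{eq:window}
\end{align}

\emph{Step 2: Local coordinates.} Let $\pi:Z_J\to\bigoplus_{e\in\cE}Q_{\iota(e)}$ be the natural map. For a nonempty $\sigma\subseteq\cE$, let $\pi_\sigma$ be $\pi$ with the components outside $\sigma$ set to zero. With $B$ ranging over the $k$-sets disjoint from $J$, define
\[
P_\sigma=\sum_{B\supseteq\iota(\sigma)}\pi_\sigma V_B,\qquad
P'_\sigma=\sum_{B\cap I=\iota(\sigma)}\pi V_B .
\]
If $i\notin B$, then $V_B$ maps to zero in $Q_i$. So $\pi=\pi_\sigma$ on each $V_B$ in the second sum, and $P'_\sigma\subseteq P_\sigma$.

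We claim that $\dim(P_\sigma/P'_\sigma)$ is negligible. Condition on $J$ and on the restriction of $\iota$ to $\sigma$. This determines $P_\sigma$ as a subspace of $\bigoplus_{e\in\sigma}Q_{\iota(e)}$. Choose a basis of it in which each vector comes from a single $V_B$. That vector lies in $P'_\sigma$ unless $\iota(\cE\setminus\sigma)$ meets $B$, which has probability at most $kw/(\sqrt m-w)$. As $\EE\dim P_\sigma\le wq$, the claim follows.

For a single edge, $P_{\{e\}}=Q_{\iota(e)}$. The image of $\pi$ contains $\bigoplus_eP'_{\{e\}}$, so its mean dimension is at least $wq-O(g/m^{3/2})$. Since $Z_{J\cup I}\subseteq\ker\pi$, comparison with \eqref{eq:window} shows that $\dim(\ker\pi/Z_{J\cup I})$ is negligible too.

The interference space $V_{\cS_\iota}$ contains the sum $Z'$ of $Z_{J\cup I}$ and of all $V_B$ for which $B\cap J=\emptyset$ and $\iota^{-1}(B)$ is a star. Let $P$ and $P'$ be the sums of $P_\sigma$ and $P'_\sigma$, respectively, over all stars $\sigma$. Then $\pi Z'=P'$, and hence
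\begin{align}
\Delta(A,\iota)&\le\dim\frac{V_A+Z'}{Z'}\nonumber\\
&\le\dim\frac{\pi V_A+P}{P}+\dim\frac P{P'}+\dim\frac{\ker\pi}{Z_{J\cup I}} .\label{eq:three}
\end{align}
The last two terms are negligible.

\emph{Step 3: Reduction to Lemma~\ref{lem:perc}.} For an edge $e$, put $K_e=V_A\cap Z_{J\cup\{\iota(e)\}}$. For a vertex $v$, put $K_v=0$ if $v$ is a leaf, and otherwise
\[
K_v=\bigcap_{u\text{ a child of }v}(K_u+K_{uv}).
\]
We show that $\pi K_{\rm root}\subseteq P$. Let $y\in K_{\rm root}$. Working down the tree, choose $y_v\in K_v$ such that $y_{\rm root}=y$ and $y_u-y_v\in K_{uv}$ on every edge. Set $x_v=y_v$ at odd depths and $x_v=y-y_v$ at even depths. Then $x_v=0$ at the root and, as $h$ is odd, at the leaves. On every edge, $x_u+x_v-y\in K_{uv}$. Comparing components, we get
\[
\pi y=\sum_{v}\pi_{\sigma(v)}x_v ,
\]
where $v$ runs over the vertices other than the root and the leaves, and $\sigma(v)$ is the star at $v$. Each term lies in $P_{\sigma(v)}$, because $x_v\in V_A$ and $A\supseteq I$. So $\pi y\in P$.

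The first term in \eqref{eq:three} is therefore at most the codimension of $K_{\rm root}$ in $V_A$. Pass to annihilators in the dual of $V_A$, setting $\Gamma_e=K_e^\perp$ and $\Phi_v=K_v^\perp$. These obey the recursion in Lemma~\ref{lem:perc}, the codimension in question is $\dim\Phi_{\rm root}$, and $\dim\Gamma_e\le\dim Q_{\iota(e)}$.

Fix $J$ and $A$. If the values $\iota(e)$ were i.i.d.\ uniform on $A$, Lemma~\ref{lem:perc} would apply with $\tau\le k^{-1}\sum_{i\in A}\dim Q_i$. Our $\iota$ has that law conditioned on being injective, an event of probability at least $1-w^2/k$. Averaging over $J$ and $A$, we obtain
\[
\EE\,\Delta(A,\iota)\le\frac{(1+n_h\lambda^h)\,q}{\lambda(1-w^2/k)}+O(g/m^{3/2}).
\]
With \eqref{eq:q}, this gives \eqref{eq:bound}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{sec:proof}

\subsection{The Converse}

We prove the upper bound in \eqref{eq:main}. We use the following property of linear codes~\cite{ng07}, \cite[Lemma~1]{ojk13}.

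\begin{lemma}\label{lem:code}
Suppose that each sender holds a word in $\FF^\ell$, and fix $C'<C$. Using $\lceil\ell(\log F)/C'\rceil$ uplink symbols, the relay can decode the sum of these words with an error probability that vanishes as $\ell\to\infty$.
\end{lemma}

Consider any network and any sequence of codes with rates $(R_j)$ and vanishing error probability. Let $S\in\FF^n$ be the sum of the codewords. Let $E\subseteq[n]$ contain each position independently with probability $\eta$, independently of everything else. If a user knows $W'$ and wants $W_j$, then
\begin{equation}\label{eq:erase}
nR_j-o(n)\le I(W_j;Y|W')\le I(W_j;S_E|W',E).
\end{equation}
The second inequality is the comparison in~\cite{pw}, which we recall. Replace the outputs by their erased versions one at a time. If $Z$ consists of $W'$ and the current outputs at all positions other than $i$, then $I(W_j;Y_i|Z)\le\eta\,I(W_j;S_i|Z)$ by the definition of $\eta$. So no replacement lowers the mutual information.

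We now build an FDF code from $b$ blocks of the given code, with $b$ large. Each new message is mapped by an independent random codebook to $b$ i.i.d.\ uniform values of $W_j$. Each block has its own independent set $E$. The senders apply the given encoders in each block and keep only the positions in $E$. With high probability, at most $bn(\eta+\epsilon)$ positions are kept. By Lemma~\ref{lem:code}, the relay decodes the sums at these positions and broadcasts them.

By joint typicality decoding, each user recovers each message it wants at any rate per block below the right side of \eqref{eq:erase}. We fix codebooks and sets whose error probability is no worse than the average. Letting $n\to\infty$, $\epsilon\to0$, and $C'\to C$ shows that the rates $R_jC/(\eta\log F)$ lie in $\cF$. Thus $\gamma\le\eta(\log F)/C$.

\subsection{Achievability}

As $\gamma$ is finite and the rate regions are closed, Proposition~\ref{prop:linear} holds with $\gamma'=\gamma$. Apply it to the subspaces $U_A$ of Section~\ref{sec:tree}, with $M$ as in Proposition~\ref{prop:noisy}. We obtain subspaces $V_A$, whose sum has some dimension $g$, such that for all $(A,\iota)$,
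\begin{align*}
g\log p&\le\nu(\gamma' mC+\epsilon),\\
\Delta(A,\iota)\log p&\ge\nu(\log p-2\epsilon).
\end{align*}
Substituting these in \eqref{eq:bound} and letting $m\to\infty$ gives
\[
\log p-2\epsilon\le\gamma' C\,\frac{1+n_h\lambda^h}{\lambda(1-w^2/k)} .
\]
Let $k\to\infty$, and then $h\to\infty$. By \eqref{eq:growth}, $n_h\lambda^h\le Md(\beta\lambda)^h\to0$. Finally, let $\epsilon\to0$ and $\lambda\to\theta^2$. This gives
\begin{equation}\label{eq:lower}
\gamma' C\ge\theta^2\log p
\end{equation}
and proves \eqref{eq:main}. For the binary uplink, $\theta=|1-2\alpha|$ and $\eta=(1-2\alpha)^2$~\cite{ag}, so \eqref{eq:binary} follows. \hfill$\blacksquare$

\subsection{The Corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:prime}]
Let $P$ be the law of $N_0$, and let $P_d(x)=P(x-d)$. By~\cite[eq.~(2)]{op}, $\eta\le\max_d\|\sqrt P-\sqrt{P_d}\|_2^2$. The triangle inequality bounds this by $4\|\sqrt P-F^{-1/2}\|_2^2$. This squared norm is at most the relative entropy of $P$ from the uniform law in nats, which is $C\ln2$. Hence $\eta\le4C\ln2$, and $\gamma\le4\ln F$.

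For an odd prime $p$, take $P(x)=(1+2a\cos(2\pi x/p))/p$ with $a\downarrow0$. Then $\theta=a$ and $C\ln2=a^2+O(a^3)$, so the lower bound in \eqref{eq:main} tends to $\ln p$. For $p=2$, use \eqref{eq:binary}. For noise on an interval,
\[
\theta\ge\frac{\sin\pi\sigma}{\sigma p\sin(\pi/p)}\ge\frac{\sin\pi\sigma}{\pi\sigma},
\]
and $\eta\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ic}]
Consider the unicast network in which receiver $a$ knows the messages outside $\cS_a\cup\{a\}$. After subtracting their codewords, it sees a word distributed as in the interference channel. So this network has $\cC=\cC_\alpha$.

Lemma~\ref{lem:code} gives $C\,\cC_0\subseteq\cF\subseteq\cC_\alpha$, and the constant $C$ is tight for $K=1$. The code built from \eqref{eq:erase} needs only $bn(\eta+\epsilon)$ noiseless sums, so $\cC_\alpha\subseteq\eta\,\cC_0$. If $\cC_\alpha\subseteq c\,\cC_0$ always held, Proposition~\ref{prop:linear} would apply with $\gamma'=c/C$. Then \eqref{eq:lower} gives $c\ge(1-2\alpha)^2$.
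\end{IEEEproof}

\section{Conclusions}

For general sharing and demands, with receive-only users, no feedback, and a noiseless downlink, a finite-field uplink is not summarized by its capacity. A relay that decodes a function can lose rate under every noise distribution that is not uniform on a coset. On the binary uplink, the worst loss is exactly the ratio of the strong data-processing constant to the capacity. Over prime fields it can be of order $\log F$, and it is never of larger order.

We have not determined $\gamma$ exactly for general noise when $F>2$. Nor have we decided whether a loss remains when every user may transmit, when each message is known to at most two users, or when the senders use feedback.

\appendices

\section{Only Coset Noise Always Admits an Optimal Function}

We prove Theorem~\ref{thm:strict}. Suppose first that $N_0$ is uniform on a coset of a subgroup $G$. Given any code with codeword sum $S$, the relay can read off $T=S\bmod G^n$ without error. Given the messages, $Y$ is uniform on a coset determined by $T$. The users can therefore simulate $Y$ from $T$ and a common random seed, and the seed can be fixed. So $\gamma=1$.

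Now suppose that $\gamma=1$. Ingleton's inequality~\cite{ingleton} states that the function $r(\cS)=\log|V_\cS|$ of any four subspaces satisfies
\begin{multline}\label{eq:ing}
r(1)+r(2)+r(34)+r(123)+r(124)\\
\le r(12)+r(13)+r(23)+r(14)+r(24).
\end{multline}
Apply Proposition~\ref{prop:linear} to any $U_1,\dotsc,U_4\subseteq\FF^m$ and to $U_5=\FF^m$, for which $\rho(U_5)=mC$. Sum \eqref{eq:incr} along a chain from $\emptyset$ to $\cS$, and along a chain from $\cS$ to $[5]$. With \eqref{eq:total}, this gives $|r(\cS)/\nu-\rho(U_\cS)|\le6\epsilon$. Hence $\cS\mapsto\rho(U_\cS)$ satisfies \eqref{eq:ing} too. We contradict this when $N_0$ is not uniform on a coset.

\subsection*{1) Simplifying the noise}

The characters with $|\EE\,\chi(N_0)|=1$ are those that are trivial on the subgroup generated by the differences of the support of $N_0$. If all other characters had mean zero, $N_0$ would be uniform on a coset of this subgroup. So $0<|\EE\,e^{2\pi\mathrm{i}\phi(N_0)/p}|<1$ for some linear $\phi:\FF\to\FF_p$.

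Apply $\phi$ to $2(p-1)$ independent noise symbols, and let $P$ be the law of the alternating sum of the results. Then $P(x)=P(-x)$. The law $P$ is not uniform, as it has a nonzero nontrivial Fourier coefficient. It has full support on $\FF_p$, by the Cauchy--Davenport inequality.

We may assume that the uplink is over $\FF_p$ with noise law $P$. Indeed, $\rho(U)=\log|U|+H(N\bmod U)-H(N)$. So, for a surjective linear map $\Lambda$, the value $\rho(\Lambda^{-1}U')$ differs by a constant from the value of $\rho(U')$ for the noise $\Lambda N$. Taking preimages commutes with sums, and constants cancel in \eqref{eq:ing}.

\subsection*{2) Choosing the subspaces}

From here on, information is in nats. Let
\[
\mathsf E(U)\triangleq H(X_U|X_U+N)=\ln|U|-\rho(U).
\]
Take four disjoint blocks of positions with indicator words $u_0,u_1,u_2,u_3$. Blocks 1, 2, and 3 have length $k$. Put
\begin{align*}
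U_1&=\langle u_0+u_1\rangle,& U_3&=\langle u_0\rangle,\\
U_2&=\langle u_0+u_2\rangle,& U_4&=\langle u_0+u_1+u_2+u_3\rangle .
\end{align*}
The dimensions on each side of \eqref{eq:ing} add up to ten. So $\mathsf E$ satisfies \eqref{eq:ing} with the direction reversed.

Let the length of block 0 tend to infinity. The shifts of $P$ are distinct, so the coefficient of $u_0$ becomes decodable. Each $\mathsf E(U_\cS)$ then tends to the value of $\mathsf E$ at the subspace of $U_\cS$ on which this coefficient is zero. After cancelling $\mathsf E\langle u_1,u_2\rangle=\mathsf E\langle u_1\rangle+\mathsf E\langle u_2\rangle$, we are left with
\begin{multline}\label{eq:ie}
\mathsf E\langle u_1+u_3\rangle+\mathsf E\langle u_2+u_3\rangle+\mathsf E\langle u_1-u_2\rangle\\
\le\mathsf E\langle u_1+u_3,u_2+u_3\rangle+\mathsf E\langle u_1+u_2+u_3\rangle .
\end{multline}

\subsection*{3) The inequality fails for long blocks}

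Write $P$ also for its product measures, and let $L_x=P(N-x)/P(N)$. Then $\mathsf E(U)=\EE\ln\sum_{x\in U}L_x$. Let $a_1,a_2,a_3$ be the sums of $L_x$ over the nonzero words of the three lines on the left of \eqref{eq:ie}, in that order. Put $P_d(x)=P(x-d)$, and choose $d\ne0$ to maximize
\[
\zeta=\sum_{x\in\FF_p}\sqrt{P(x)P_d(x)} .
\]

The three lines lie in the plane on the right of \eqref{eq:ie}. Consider the other nonzero words of that plane, together with the nonzero words of $\langle u_1+u_2+u_3\rangle$. There are fewer than $p^2$ of them. Each is nonzero on all three blocks, and so has $\EE\sqrt{L_x}\le\zeta^{3k}$. The function $\ln(1+y)$ is subadditive and at most $\sqrt y$. Hence \eqref{eq:ie} implies
\[
\EE\ln\frac{(1+a_1)(1+a_2)(1+a_3)}{1+a_1+a_2+a_3}\le p^2\zeta^{3k}.
\]
The ratio is at least one, and it is at least $4/3$ when $a_1,a_2\ge1$. Therefore
\begin{equation}\label{eq:upper}
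\Pr\{a_1\ge1,\ a_2\ge1\}\le p^2\zeta^{3k}/\ln(4/3).
\end{equation}

Let $N^{(i)}$ be the noise on block $i$. Suppose that $N^{(1)}$ and $N^{(2)}$ both have the same type (empirical distribution) as $d-N^{(3)}$. By the symmetry of $P$,
\begin{align*}
P(N^{(1)})&=P(N^{(3)}-d),\\
P(N^{(1)}-d)&=P(N^{(3)}).
\end{align*}
So $L_{d(u_1+u_3)}=1$, and likewise $L_{d(u_2+u_3)}=1$. In particular, $a_1,a_2\ge1$.

The symbols of $d-N^{(3)}$ have law $P_d$, and there are at most $(k+1)^p$ type classes $\mathcal T$. Let $\psi(s)=\sum_xP(x)^{1-s}P_d(x)^s$. By H\"older's inequality,
\begin{align*}
\Pr\{a_1\ge1,\ a_2\ge1\}&\ge\sum_{\mathcal T}P(\mathcal T)^2P_d(\mathcal T)\\
&\ge\frac{\big(\sum_{\mathcal T}P(\mathcal T)^{2/3}P_d(\mathcal T)^{1/3}\big)^3}{(k+1)^{2p}}\\
&=\frac{\psi(1/3)^{3k}}{(k+1)^{2p}} .
\end{align*}
The substitution $x\mapsto d-x$ shows that $\psi(s)=\psi(1-s)$. As $P$ has full support and $P\ne P_d$, the function $\psi$ is strictly convex. Thus $\psi(1/3)>\psi(1/2)=\zeta$, which contradicts \eqref{eq:upper} for large $k$. This proves Theorem~\ref{thm:strict}. \hfill$\blacksquare$

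\end{document}
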